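# Characterizing total variation by the equivalence of the I-divergence and Gamma denoising models

Claude

*Autonomous unpublished manuscript*

**Abstract**

With total variation as regularizer, the I-divergence model for Poisson noise computes a maximum a posteriori estimate for multiplicative Gamma noise. We ask which other regularizers have this property. Suppose that an I-divergence model and a Gamma model, with two arbitrary regularizers, have a common minimizer for every image and every spatially varying weight of the data term. We assume only that these minimizers stay away from $0$ and $\infty$ when the data do, which is automatic for finitely many pixels. We prove that each gray value of the minimizer is then a shock-free solution of Burgers' equation as a function of the data. It follows that the minimizer is unique and that its level sets minimize submodular set functions. If the Gamma regularizer is lower semicontinuous, nonnegative, scale invariant and zero on constants, it must be a generalized total variation of the log-image. If, on the torus, it is also local, translation invariant and finite on smooth images, it must be an anisotropic total variation. Constant weights suffice when the minimizer depends continuously on the data.

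## 1 Introduction

We consider the recovery of a positive image $u$ from $f=u\eta$, where $\eta$ is Gamma distributed speckle with mean 1. The maximum a posteriori (MAP) approach leads to the data term $\int \log u+f/u$, which is not convex in $u$. Aubert and Aujol [2] combined it with the total variation (TV) of $u$. Shi and Osher [24] used the TV of $\log u$ and obtained a convex problem in $\log u$.

Steidl and Teuber [25] proved that the Shi–Osher model has the same minimizer as

$$\int_\Omega u-f\log u\,dx+\lambda|u|_{BV}.$$

Its data term, the I-divergence, belongs to Poisson noise. This identity is their justification for using the I-divergence on speckle. They also apply the I-divergence with the discrete isotropic TV and with a nonlocal regularizer, where their proof does not work. This raises the question of the present paper: *for which regularizers is an I-divergence model an exact model for Gamma noise?*

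Sufficient conditions are well understood. Independence of the data term occurs in isotonic regression [3], network flows [26], submodular optimization [12] and robust testing [16]. For TV it follows from the coarea formula, see [7, 13] and, for exponential families on lattices, [23]. Reparameterized regularizers for non-Gaussian noise are compared in [20].

Less is known about necessity. The closest results concern finite-dimensional convex sets on which *all* separable convex criteria have a common minimizer. Such sets, if compact, are base polytopes of submodular functions [18, 17]; see also the converse in [16]. The estimators that are variational for *one* given divergence are described in [14]. These results do not treat two prescribed noise models with arbitrary regularizers. There the minimizers may be non-unique and may jump, so that one cannot differentiate the optimality conditions.

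We call two regularizers *equivalent* if the I-divergence model with the first and the Gamma model with the second have a common minimizer for all images and all weights of the data term. In the continuous setting we add a boundedness condition, see Definition 2.1. Our results are the following.

* For any equivalent pair, the minimizer is unique and order preserving, and its level sets minimize submodular set functions. It is also a minimizer for every other exponential family data term, with an explicit regularizer (Theorem 4.3). No convexity, semicontinuity or continuous dependence is assumed.
* A lower semicontinuous, nonnegative, scale invariant Gamma regularizer that vanishes on constants belongs to an equivalent pair if and only if it is a generalized TV of $\log u$ (Theorem 5.1). In particular, it is then convex in $\log u$.
* If such a regularizer on the torus is local, translation invariant and finite on smooth images, this happens if and only if it is an anisotropic TV of $\log u$ (Theorem 5.2). No bound on its order or growth is assumed.

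The main observation is that, for this pair of noise models, every single gray value satisfies two scalar conservation laws in the data. They are compatible only in the absence of shocks. Hamilton–Jacobi equations for the optimal *value* of such models were studied in [10]. Here the equations hold for each pixel of the *minimizer*, and we exclude shocks by the argument of De Lellis, Otto and Westdickenberg [11].

Section 2 fixes the models and explains the idea. Section 3 establishes the conservation laws, and Section 4 derives the level set representation. Scale invariant and local regularizers are classified in Section 5. Section 6 treats constant weights, the discrete models of [25] and deblurring. Section 7 concludes the paper.

## 2 Variational models for multiplicative noise

### 2.1 Review of models

Let $(\Omega,\mu)$ be a probability space with separable $L_2$, for example a finite set of pixels or a bounded domain. We identify sets and functions modulo null sets and write $\langle\cdot,\cdot\rangle$ for the inner product of $L_2$. Lower semicontinuity (l.s.c.) refers to convergence in measure. Images are elements of

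$$X:=\{u\in L_\infty:\ \operatorname{ess\,inf}u>0\}.$$

We write $[g,g']:=\{u:g\le u\le g'\}$ and call $[m,M]$ a *box* if $0<m<M$ are constants. A *regularizer* is any function $X\to(-\infty,+\infty]$.

The data term carries a weight $\omega\in X$, which is the local number of looks or the inverse of a local regularization parameter. The usual case is $\omega\equiv1/\lambda$. We put $g:=\omega f$ and call $z=(\omega,g)\in X^2$ the *data*.

**I-divergence model.** Minimize over $u\in X$

$$\int_\Omega \omega u-g\log u\,d\mu+\Phi_I(u).\tag{1}$$

**Gamma model.** Minimize over $u\in X$

$$\int_\Omega \omega\log u+\frac gu\,d\mu+\Phi_G(u).\tag{2}$$

**Exponential family models.** For a continuous function $a>0$ on $(0,\infty)$, let

$$\Psi_a(u;z):=\int_\Omega\int_1^{u}(t\omega-g)\,a(t)\,dt\,d\mu .$$

This is the data term for noise with variance function $1/a$. Up to terms without $u$, the choices $a=1$, $1/t$ and $1/t^2$ give least squares, (1) and (2).

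### 2.2 Equivalent regularizers

**Definition 2.1.** The pair $(\Phi_I,\Phi_G)$ is *equivalent* if for each $z\in X^2$ there is $u_z\in X$ which minimizes both (1) and (2) with finite value, such that $z\mapsto u_z$ maps the square of every box into a box.

Let $V_I(z)$ and $V_G(z)$ be the minimal values of (1) and (2). These functions are concave, and they have the supergradients

$$(u_z,\,-\log u_z)\quad\text{and}\quad(\log u_z,\,1/u_z),\tag{3}$$

respectively. For finite $\Omega$, supergradients are bounded on compact subsets of $X^2$, so the boundedness condition is automatic. In general it holds whenever the minimizers obey the maximum–minimum principle.

**Example (Two-pixel signals).** Let both regularizers be $0$ at $(2,1)$ and $(1,2)$ and $+\infty$ elsewhere. Then (1) and (2) prefer $(2,1)$ if

$$g_1-g_2>\frac{\omega_1-\omega_2}{\log2},\qquad\text{resp.}\qquad g_1-g_2>2\log2\,(\omega_1-\omega_2).$$

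The models agree for constant weights, with a minimizer that jumps and is not order preserving. They disagree for suitable nonconstant weights.

**Remark 2.2** (A heuristic argument). The function $\log u_z$ occurs in both supergradients (3). Hence $\partial_\omega V_G=-\partial_gV_I$. Fix a direction $e$ and a pixel $x$, and put $U(r,s):=u_{z+(re,se)}(x)$. Differentiating the identity with respect to $\omega(x)$ and $g(x)$ suggests

$$\partial_r\log U+\partial_sU=0,\qquad \partial_r\frac1U-\partial_s\log U=0.\tag{4}$$

For smooth $U$, both equations are Burgers' equation $\partial_rU+U\partial_sU=0$. A jump from $\alpha$ to $\beta$ has speed $L:=(\alpha-\beta)/\log(\alpha/\beta)$ by the first equation and $\alpha\beta/L$ by the second. Since $L^2>\alpha\beta$, jumps should be impossible.

We use two standard tools. First, a map $y$ from a convex subset of $L_\infty$ to $L_\infty$ is *cyclically monotone* if $\sum_i\langle y(g_i),g_{i+1}-g_i\rangle\le0$ for all finite cycles. By [22], this holds if and only if $y$ is a selection of subgradients of a finite convex function $A$, its *potential*. Then

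$$A(g')-A(g)=\int_0^1\langle y(g+\theta(g'-g)),g'-g\rangle\,d\theta.\tag{5}$$

Second, let $(e_j)$ be a linearly independent sequence with $\|e_j\|_\infty\le1$ and dense span in $L_2$. A *random shift of size $\delta$* is $\xi=\delta\sum_j2^{-j}\vartheta_je_j$, where the $\vartheta_j$ are independent and uniform on $[-1,1]$, cf. [4, Chapter 6].

## 3 The minimizers solve Burgers' equation

The following lemma is an instance of the single entropy theorem of Panov [21]. We include the argument of [11], which is short in our case.

**Lemma 3.1.** *Let $D\subset\mathbb R^2$ be an open rectangle. Let $U:D\to(0,\infty)$ be measurable with $\log U$ locally bounded, and let (4) hold in the sense of distributions. Then $U$ has a locally Lipschitz representative. If $U=t$ at some point, then $U=t$ on the part in $D$ of the line through this point with direction $(1,t)$. If $D=(-\rho,\rho)^2$ and $|\log U|\le K$, the Lipschitz constant on $\frac12D$ depends only on $\rho$ and $K$.*

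**Proof:** By (4) there are locally Lipschitz functions $\phi,\psi$ with

$$\nabla\phi=(-U,\log U),\qquad\nabla\psi=(\log U,1/U).$$

Let $\zeta\in C^1$, and let $\phi-\zeta$ have a strict local maximum at $p$, with value $0$. Restrict $\chi:=(\phi-\zeta+\delta)_+$ to a small neighborhood of $p$. For small $\delta>0$ it has compact support there, so

$$\int\nabla\chi=0,\qquad\int\det(\nabla\chi,\nabla\psi)=0 .$$

The sets $\{\chi>0\}$ shrink to $p$ as $\delta\to0$. Along a subsequence, the normalized distribution of $U$ on these sets converges to the law of a random variable $Y$. The two identities give

$$\nabla\zeta(p)=(-\mathbb EY,\mathbb E\log Y),\qquad 1+\mathbb E\log^2Y=\mathbb EY\,\mathbb E\tfrac1Y+(\mathbb E\log Y)^2 .$$

With an independent copy $Y'$ and $Z:=\log(Y/Y')$, the last equation reads $\mathbb E\,(4\sinh^2(Z/2)-Z^2)=0$. Hence $Y$ is constant, and $\partial_r\zeta+e^{\partial_s\zeta}=0$ at $p$. The same argument applies at strict local minima.

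Thus both $\phi$ and $-\phi(-\,\cdot)$ are viscosity solutions of $\partial_r\phi+e^{\partial_s\phi}=0$. A Lipschitz viscosity solution of this equation is locally given by the Hopf–Lax formula. It therefore satisfies $\partial_s^2\phi\le C$, where $C$ depends only on its Lipschitz constant and the distance to the boundary, see [6]. Applying this to both solutions bounds $|\partial_s\log U|$, and (4) then bounds $|\partial_r\log U|$.

So $U$ is a locally Lipschitz solution of $\partial_rU+U\partial_sU=0$. It is constant along the integral curves of $(1,U)$, which are consequently straight lines. □

**Proposition 3.2.** *Let $(\Phi_I,\Phi_G)$ be equivalent.*

i) *Each of (1) and (2) has exactly one minimizer, and $g\mapsto u_{(\omega,g)}$ is locally Lipschitz in $L_\infty$.*

ii) *For each $t>0$, the set $\{u_z>t\}$ depends on $z$ only through $g-t\omega$.*

**Proof:** 1. For $z\in X^2$ and $e\in L_\infty$ consider the *plane* of all points $z+(re,se)\in X^2$. Its parameters $(r,s)$ form an open rectangle. By (3), $V_I$ and $V_G$ are Lipschitz in the $L_1$ norm on the square of each box. Wherever their restrictions to a plane are differentiable, the gradients are given by (3). Hence, on every plane,

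$$\partial_rV_G+\partial_sV_I=0\quad\text{a.e.}\tag{6}$$

Call a point *regular* if $V_I$ and $V_G$ have two-sided derivatives there in all directions $(e_j,0)$ and $(0,e_j)$. Suppose that the point $z+(re,se)$ is regular for a.e. $(r,s)$ in an open rectangle $D$, and put $U(r,s):=u_{z+(re,se)}$. We take difference quotients of (6) in the directions $(e_j,0)$ and $(0,e_j)$ and pass to the limit by dominated convergence. This yields, in the sense of distributions on $D$,

$$\partial_r\langle\log U,e_j\rangle+\partial_s\langle U,e_j\rangle=0,\qquad\partial_r\langle1/U,e_j\rangle-\partial_s\langle\log U,e_j\rangle=0 .$$

The functions $\langle U,e_j\rangle$ are measurable, being a.e. limits of continuous functions. Since $L_2$ is separable, $U$ has a representative that is jointly measurable in $(r,s,x)$. Testing with a countable dense family of test functions shows that $U(\cdot,\cdot,x)$ satisfies (4) for a.e. $x$. By Lemma 3.1, $U$ agrees a.e. on $D$ with a locally Lipschitz map into $L_\infty$.

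2. Fix $z$ and $e$, and choose a square $D=(-\rho,\rho)^2$ whose closure belongs to the parameter rectangle. Let $\xi$ be a pair of independent random shifts of small size $\delta$. A concave function of one variable is differentiable a.e. Hence, for fixed $(r,s)$, the point $z+\xi+(re,se)$ is almost surely regular. By Fubini's theorem, some $\xi$ makes it regular for a.e. $(r,s)\in D$.

By Step 1, the restrictions of $V_I$ and $V_G$ to this shifted plane have Lipschitz gradients on $\frac12D$, with a constant independent of $\delta$. They converge uniformly as $\delta\to0$. So $V_I$ and $V_G$ are differentiable at $z$ in the directions $(e,0)$ and $(0,e)$.

Since $z$ and $e$ are arbitrary, the supergradients are unique. Every minimizer provides a supergradient, so the minimizers are unique. Moreover, every point is regular.

3. The concave function $V_I$ is now $C^1$ on finite-dimensional affine subspaces, so $u_z$ is weakly continuous along every plane. Step 1 applies to the whole parameter rectangle, and its Lipschitz representative equals $u_{z+(re,se)}$ for every $(r,s)$. For $\|e\|_\infty\le1$ the constants in Lemma 3.1 are locally uniform in $z$. This proves i).

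If $z$ and $z'$ have the same $g-t\omega$, then $z'=z+(e,te)$ with $e=\omega'-\omega$. On the segment from $(0,0)$ to $(1,t)$, the continuous function $U(\cdot,\cdot,x)-t$ vanishes either everywhere or nowhere, by Lemma 3.1. Thus its sign is constant, which proves ii). □

## 4 Level set representation

We first pass from two data terms to all of them.

**Lemma 4.1.** *Let $T:X\to X$ map boxes into boxes and be continuous from $L_\infty$ to $L_1$. Suppose that $\log T$ and $-1/T$ are cyclically monotone. Then:*

i) *The maps $\kappa(T)$, for nondecreasing $\kappa\in C^1(0,\infty)$, and $1_{\{T>t\}}$, for $t>0$, are cyclically monotone.*

ii) *$g\le g'$ implies $Tg\le Tg'$.*

**Proof:** 1. Let $A$ be a potential of $\log T$, let $g\le g'$ in $X$, and let $B$ be a convex differentiable function on $L_2$. Since $A$ is convex and $L_2$-Lipschitz on $[g,g']$, the sum $A+B$ has a minimizer $w$ there. By continuity of $T$,

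$$\log Tw+\nabla B(w)\ \begin{cases}\le0&\text{on }\{w>g\},\\ \ge0&\text{on }\{w<g'\}.\end{cases}\tag{7}$$

2. We regularize $T$ in the manner of Minty [19]. Given a cycle $g_1,\dots,g_n$, choose $m,M$ with $g_i\in[4m,M-3m]$. Let $\varepsilon>0$ satisfy $\varepsilon|\log T|<m$ on $[m,M]$. For $h\in Q:=[2m,M-m]$ apply (7) on $[m,M]$ with $B(w)=\|w-h\|_2^2/(2\varepsilon)$. The sets $\{w=m\}$ and $\{w=M\}$ must be null, so

$$w+\varepsilon\log Tw=h.$$

Put $T_\varepsilon h:=Tw$. Monotonicity of $\log T$ shows that this is well defined and that $\log T_\varepsilon$ is $1/\varepsilon$-Lipschitz in $L_2$. Moreover, $T_\varepsilon h\to Th$ in $L_1$ as $\varepsilon\to0$.

Both $\log T_\varepsilon$ and $-1/T_\varepsilon$ are cyclically monotone. Indeed, passing from $w_i$ to $h_i$ adds to the cycle sum the term

$$\varepsilon\int_\Omega\sum_i\kappa(u_i)(\log u_{i+1}-\log u_i)\,d\mu,\qquad u_i:=Tw_i,$$

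where $\kappa(t)=\log t$ or $-1/t$. The integrand is nonpositive, since nondecreasing functions on $\mathbb R$ are cyclically monotone.

3. Choose the sequence $(e_j)$ so that its first elements span $H:=\operatorname{span}\{g_i\}$. Let $O$ be the interior of $H\cap[3m,M-2m]$ in $H$, and let $\xi$ be a random shift of size $\delta<m$. Fix $h\in O$. By Rademacher's theorem for Hilbert space valued maps, almost surely $\log T_\varepsilon$ is differentiable at $h+\xi$ along $\operatorname{span}\{e_1,\dots,e_l\}$ for every $l$. The derivative extends to a bounded operator $S$ on $L_2$.

With $u:=T_\varepsilon(h+\xi)$, the derivative of $\kappa(T_\varepsilon)$ is $u\kappa'(u)S$, where functions act by multiplication. Cyclic monotonicity passes to derivatives, and a linear cyclically monotone map is symmetric and positive semidefinite. This applies to $S$ and to $u^{-1}S$. Hence $S$ commutes with $u^{-1}$, and by Weierstrass' theorem with every continuous function of $u$. Therefore

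$$u\kappa'(u)S=\sqrt{u\kappa'(u)}\;S\,\sqrt{u\kappa'(u)}$$

is symmetric and positive semidefinite.

By Fubini's theorem there is a $\xi$ for which this holds at a.e. $h\in O$. The projection of $\kappa(T_\varepsilon(\cdot+\xi))$ onto $H$ is then a Lipschitz map on the convex set $O$ with symmetric positive semidefinite Jacobian. So it is the gradient of a convex function and satisfies the cycle inequality at $g_1,\dots,g_n$. We let $\delta\to0$ and then $\varepsilon\to0$. Finally, $1_{(t,\infty)}$ is a bounded pointwise limit of admissible functions $\kappa$. This proves i).

4. By continuity it suffices to prove ii) for $g'-g\in X$. Fix $t>0$ and apply (7) with $B(w)=-\log t\int w\,d\mu$. Then $Tw\le t$ on $\{w>g\}$ and $Tw\ge t$ on $\{w<g'\}$. For $\kappa=(\cdot-t)_+^2$, part i) gives

$$0\le\langle\kappa(Tw)-\kappa(Tg),w-g\rangle=-\langle\kappa(Tg),w-g\rangle .$$

Thus $w=g$ on $\{Tg>t\}$. In the same way, $\kappa=-(t-\cdot)_+^2$ gives $w=g'$ on $\{Tg'<t\}$. Hence $\{Tg'<t<Tg\}$ is null for every $t$. □

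A set function $P$ is *submodular* if $P(F\cup F')+P(F\cap F')\le P(F)+P(F')$.

**Lemma 4.2.** *Let $q\mapsto E(q)$ be an increasing map from $L_\infty$ to the measurable sets such that $1_{E(q)}$ is cyclically monotone. Let $A$ be its potential with $A(0)=0$. Then*

$$P(F):=\sup_{q\in L_\infty}\Big\{\int_Fq\,d\mu-A(q)\Big\}$$

*is nonnegative, l.s.c. and submodular. The supremum for $F=E(q)$ is attained at $q$, and $E(q)$ minimizes $P(F)-\int_Fq\,d\mu$.*

**Proof:** Everything except submodularity follows from the definition and the subgradient inequality. Apply (5) to the two parallel segments from $q\wedge q'$ to $q$ and from $q'$ to $q\vee q'$. Since $E$ is increasing, we obtain

$$A(q\vee q')+A(q\wedge q')\ge A(q)+A(q').$$

By (5), the expression $\int_Fq\,d\mu-A(q)$ is nondecreasing in $q|_F$ and nonincreasing in $q|_{\Omega\setminus F}$. Hence

$$P(F)=\lim_{j\to\infty}\big\{j\mu(F)-A\big(j(2\cdot1_F-1)\big)\big\}.\tag{8}$$

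This is a limit of submodular functions. □

We can now describe all equivalent pairs.

**Theorem 4.3.** *Let $(\Phi_I,\Phi_G)$ be equivalent, and put $v:=u_{(1,1)}$. Then the minimizer $u_z$ is unique and nondecreasing in $g$. There are l.s.c. submodular set functions $P_t$, $t>0$, with values in $[0,+\infty]$ and the following properties.*

i) *For all $z$ and $t$, the level set $\{u_z>t\}$ minimizes $P_t(F)+\int_F(t\omega-g)\,d\mu$.*

ii) *For every continuous $a>0$, the image $u_z$ minimizes $\Psi_a(\cdot\,;z)+\Phi^a$, where*

$$\Phi^a(u):=\int_0^\infty\big(P_t(\{u>t\})-P_t(\{v>t\})\big)\,a(t)\,dt .$$

iii) *At all minimizers $u_z$ we have*

$$\Phi_I=\Phi_I(v)+\Phi^{1/t},\qquad\Phi_G=\Phi_G(v)+\Phi^{1/t^2}.$$

*Each identity holds on all of $X$ if the regularizer on its left is l.s.c.*

**Proof:** 1. By (3) and Proposition 3.2 i), Lemma 4.1 applies to $T=u_{(\omega,\cdot)}$ for every $\omega$. In particular, $u_z$ is nondecreasing in $g$. By Proposition 3.2 ii) we may write

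$$\{u_z>t\}=E_t(q_t),\qquad q_t:=g-t\omega .$$

Any finitely many $q\in L_\infty$ arise from the data $(N,Nt+q)$ with one large constant $N$. Thus $E_t$ is defined on all of $L_\infty$ and satisfies the assumptions of Lemma 4.2. We obtain $A_t$, $P_t$ and i).

By (5) and the continuity of $u_z$ in $g$, the function $A_t(q)$ is measurable in $t$ and 1-Lipschitz in $q\in L_1$. By (8), $P_t(\{u>t\})$ is then measurable in $t$. Further, $P_t(\{v>t\})\le2\|1-t\|_1$, and the integrand of $\Phi^a(u)$ vanishes outside a compact subset of $(0,\infty)$. So $\Phi^a$ is well defined. We have

$$\Psi_a(u;z)=-\int_0^\infty\langle1_{\{u>t\}}-1_{\{1>t\}},\,q_t\rangle\,a(t)\,dt.\tag{9}$$

Hence ii) follows by integrating the inequalities from i) against $a(t)\,dt$.

2. Let $(a,\Phi)$ be $(1/t,\Phi_I)$ or $(1/t^2,\Phi_G)$. The value $V(z):=\Psi_a(u_z;z)+\Phi(u_z)$ is concave, with supergradient $\Psi_a(u_z;\cdot)$. We integrate this supergradient along the segment from $z'=(1,1)$ to $z$. With $q'_t:=1-t$, formulas (9) and (5) give

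$$V(z)-V(z')=-\int_0^\infty\big(A_t(q_t)-A_t(q_t')-\langle1_{\{1>t\}},q_t-q_t'\rangle\big)\,a(t)\,dt .$$

The integrand has compact support, because the minimizers along the segment lie in a box. We subtract $\Psi_a(u_z;z)-\Psi_a(v;z')$ and use

$$P_t(E_t(q))=\langle1_{E_t(q)},q\rangle-A_t(q).$$

This yields $\Phi(u_z)-\Phi(v)=\Phi^a(u_z)$.

3. Let $\Phi$ be l.s.c. and $u\in X$. Put

$$\Delta(w):=\int_\Omega\int_u^w(t-u)a(t)\,dt\,d\mu\ge0 .$$

For $N\in\mathbb N$, the image $w_N:=u_{(N,Nu)}$ minimizes $N\Delta+\Phi$. Let $m_N$ be the minimal value, so that $m_N$ increases and $m_N\le\Phi(u)$. If $(m_N)$ is bounded, then $(N-1)\Delta(w_N)\le m_N-m_1$ shows that $w_N\to u$ in measure, and hence $\Phi(u)\le\lim m_N$. In all cases $m_N\to\Phi(u)$.

On the other hand, Step 2 and i) give

$$m_N=\Phi(v)+\int_0^\infty\Big(\min_F\Big\{P_t(F)+N\int_{F\triangle\{u>t\}}|u-t|\,d\mu\Big\}-P_t(\{v>t\})\Big)a(t)\,dt .$$

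For all but countably many $t$ the set $\{u=t\}$ is null. For these $t$ the inner minimum increases to $P_t(\{u>t\})$, since $P_t$ is l.s.c. Monotone convergence gives $\Phi(u)=\Phi(v)+\Phi^a(u)$. □

## 5 Scale invariant and local regularizers

For multiplicative noise the result should not depend on the unit of intensity. In [25] this is the reason for preferring the Shi–Osher model to the Aubert–Aujol model. We therefore consider $\Phi_G(u)=R(\log u)$, where

$$R:L_\infty\to[0,+\infty],\qquad R(0)=0,\qquad R(w+c)=R(w)\quad(c\in\mathbb R).\tag{10}$$

### 5.1 Generalized total variations

Let $P$ be an l.s.c. submodular set function with values in $[0,+\infty]$ and $P(\emptyset)=P(\Omega)=0$. Following [27, 8], we call

$$J(w):=\int_{\mathbb R}P(\{w>t\})\,dt,\qquad w\in L_\infty,$$

a *generalized TV*. It is l.s.c. by Fatou's lemma, positively homogeneous, and invariant under addition of constants. It is convex by [8, Proposition 3.4], whose proof applies to any finite measure space. For nondecreasing Lipschitz $\kappa$, a change of variables gives

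$$J(\kappa(w))=\int_{\mathbb R}\kappa'(t)P(\{w>t\})\,dt.\tag{11}$$

**Theorem 5.1.** i) *Let $R$ satisfy (10), and let $(\Phi_I,R\circ\log)$ be equivalent for some regularizer $\Phi_I$. Then there is a generalized TV $J$ such that every $u_z$ minimizes $\Psi_{1/t}(\cdot\,;z)+J$. If $R$ is l.s.c., then $R=J$. If $\Phi_I$ is l.s.c., then $\Phi_I=J+\mathrm{const}$.*

ii) *Conversely, $(J,J\circ\log)$ is equivalent for every generalized TV $J$.*

**Proof:** i) By (10) and uniqueness, $u_{(\omega,cg)}=c\,u_{(\omega,g)}$ and $u_{(\omega,c\omega)}=c$ for $c>0$. In particular, $v=1$. The first identity gives

$$E_t(q)=E_1(q/t),\qquad A_t(q)=tA_1(q/t),\qquad P_t=tP\quad\text{with }P:=P_1 .$$

The second gives $E_1(0)=\emptyset$, so $P(\emptyset)=0$. It also gives $E_1(\varepsilon)=\Omega$, so $P(\Omega)\le\varepsilon$ for all $\varepsilon>0$. Thus $P$ defines a generalized TV $J$. By (11), $\Phi^{1/t}=J$ and $\Phi^{1/t^2}=J\circ\log$. The assertions follow from Theorem 4.3.

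ii) This is the known direction, and we recall the argument. Truncation to $[\operatorname{ess\,inf}f,\operatorname{ess\,sup}f]$ increases neither $J$ nor the data term. On this set the problem (1) is strictly convex and l.s.c. So it has a unique minimizer $u$, characterized by $p:=g/u-\omega\in\partial J(u)$.

By homogeneity this means $\langle p,w\rangle\le J(w)$ for all $w$, with equality at $u$. Consequently $\int p\,d\mu=0$, $\int_Fp\,d\mu\le P(F)$ for all $F$, and

$$\int_{\{u>t\}}p\,d\mu=P(\{u>t\})\quad\text{for a.e. }t.\tag{12}$$

By (11) we get $p\in\partial J(\log u)$. This is the optimality condition for (2), which is convex in $\log u$. □

Without scale invariance there are nonconvex equivalent pairs. For $0<\alpha<1$, an example is

$$\Phi_I(u)=J\Big(\frac{u^\alpha}{\alpha}\Big),\qquad\Phi_G(u)=J\Big(\frac{u^{\alpha-1}}{\alpha-1}\Big).$$

Each model is convex in the argument of $J$. By (12), both optimality conditions read $(g-\omega u)u^{-\alpha}\in\partial J(u)$.

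### 5.2 Local regularizers

Let $\Omega=\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We call $R$ *local* if

$$R(w+w_1+w_2)+R(w)=R(w+w_1)+R(w+w_2)\tag{13}$$

for all smooth $w,w_1,w_2$ such that $w_1$ and $w_2$ have disjoint supports. This holds for integrals of functions of derivatives of any order, and for the Mumford–Shah functional.

For a convex, positively homogeneous $\varphi:\mathbb R^d\to[0,\infty)$, the *anisotropic TV* is

$$J_\varphi(w):=\sup\Big\{-\int w\operatorname{div}\sigma\,dx:\ \sigma\in C^1(\mathbb T^d,\mathbb R^d),\ \sigma(x)\in\partial\varphi(0)\Big\}.$$

It equals $\int\varphi(\nabla w)\,dx$ for smooth $w$.

Classical integral representation theorems such as [5] start from a functional that is localized to subdomains and satisfies a growth bound. Here we have to derive both. For the localization we use Möbius inversion as in [15].

**Theorem 5.2.** *Let $R$ satisfy (10) on $\mathbb T^d$ and be l.s.c., local, translation invariant and finite on smooth functions. Then $R\circ\log$ belongs to an equivalent pair if and only if $R=J_\varphi$ for some $\varphi$. If in this case $R$ is also invariant under orthogonal transformations of smooth functions supported in a small ball, then $R=\lambda|\cdot|_{BV}$ with $\lambda\ge0$.*

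**Proof:** The usual proofs by mollification of the coarea formula and of submodularity show that $J_\varphi$ is a generalized TV, cf. [1, 13]. So sufficiency follows from Theorem 5.1 ii). For necessity, Theorem 5.1 i) gives $R=J$. Below, $C$ does not depend on $N$.

1. Let $h$ be the convolution of the hat function $(1-|x|)_+$ with an even, nonnegative mollifier, chosen so that $\operatorname{supp}h\subset(-\frac32,\frac32)$. Its integer translates reproduce affine functions. For $N\ge9$ divisible by 3 and $k\in(\mathbb Z/N\mathbb Z)^d$, define on the torus

$$\chi_k(x):=\prod_ih(Nx_i-k_i).$$

Two of these functions have disjoint supports if their indices differ by at least 3 in some coordinate. We claim that the seminorm $|w|_J:=J(w)+J(-w)$ satisfies

$$|\chi_0|_J\le CN^{1-d}.\tag{14}$$

Writing a Lipschitz function $\kappa$ as a difference of nondecreasing ones, (11) gives $|\kappa(w)|_J\le2\operatorname{Lip}(\kappa)|w|_J$. From $4ww'=(w+w')^2-(w-w')^2$ we deduce

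$$|ww'|_J\le C(|w|_J+|w'|_J)\quad\text{if }|w|,|w'|\le1 .$$

The function $b(y):=\sum_{j\in3\mathbb Z}h(Ny-j)$ is 1-periodic, with $0\le b\le1$ and $\operatorname{Lip}(b)\le CN$. Take a smooth partition of unity $\zeta_1,\zeta_2$ on $\mathbb T$ and smooth functions $s_l:\mathbb T\to\mathbb R$ with $s_l(y)\equiv y$ mod 1 on $\operatorname{supp}\zeta_l$. Then

$$b(x_i)=\sum_l\zeta_l(x_i)\,b(s_l(x_i)).$$

Since $J$ is finite on smooth functions, the two estimates give $|\prod_ib(x_i)|_J\le CN$. This product is a sum of $(N/3)^d$ translates of $\chi_0$ with disjoint supports. Now (13) and translation invariance prove (14).

2. For $c=(c_k)$ let $F(c):=J(\sum_kc_k\chi_k)$. By (14) and subadditivity, $F$ is Lipschitz with constant $CN^{1-d}$ in each variable. Möbius inversion gives

$$F=\sum_SF_S,\qquad F_S(c):=\sum_{S'\subset S}(-1)^{|S\setminus S'|}F(c\,1_{S'}).$$

By (13), $F_S=0$ if two points of $S$ differ by at least 3 in some coordinate. Every other nonempty $S$ is uniquely of the form $k+S_0$, where $S_0\subset Y:=\{0,1,2\}^d$ meets all coordinate hyperplanes. Collecting these terms and using translation invariance, we get

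$$F(c)=\sum_kW_N\big((c_{k+y})_{y\in Y}\big),\qquad\operatorname{Lip}(W_N)\le CN^{1-d}.\tag{15}$$

Moreover, $W_N$ vanishes on constant vectors, because $J$ vanishes on constants.

3. For smooth $w$ put $I_Nw:=\sum_kw(k/N)\chi_k$. By (15), $J(I_Nw)\le C\|\nabla w\|_\infty$. Lower semicontinuity yields $J(w)\le C\|\nabla w\|_\infty$ for all smooth $w$. Since $\|\nabla(w-I_Nw)\|_\infty=O(1/N)$, subadditivity gives

$$J(w)=J(I_Nw)+O(1/N).$$

Define $G_N(\tau,\xi):=N^dW_N\big((\tau+\xi\cdot y/N)_{y\in Y}\big)$. This function is $C$-Lipschitz in $\xi$ and vanishes at $\xi=0$. Taylor's formula and $J(w)=J(w+\tau)$ show, uniformly in $\tau\in\mathbb R$, that

$$J(w)=N^{-d}\sum_kG_N\big(w(k/N)+\tau,\nabla w(k/N)\big)+O(1/N).$$

We average over $\tau\in[0,N]$. With $\varphi_N(\xi):=\frac1N\int_0^NG_N(\tau,\xi)\,d\tau$ this gives

$$J(w)=N^{-d}\sum_k\varphi_N(\nabla w(k/N))+O(1/N).$$

By the Arzelà–Ascoli theorem, a subsequence of $(\varphi_N)$ converges locally uniformly to a Lipschitz function $\varphi$. Hence $J(w)=\int\varphi(\nabla w)\,dx$ for all smooth $w$.

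4. Choose $w$ affine on a small cube and add shrinking periodic perturbations inside the cube. Lower semicontinuity shows that $\varphi$ is quasiconvex, which for scalar $w$ means convex [9]. Since $J$ is homogeneous, we may replace $\varphi$ by its recession function. Subtracting a linear function does not change the integral and makes $\varphi\ge0$.

Now $J$ and $J_\varphi$ agree on smooth functions. Both are convex, l.s.c. and translation invariant, so both are limits of their values at mollifications. Thus $J=J_\varphi$ on $L_\infty$.

Under the additional invariance, averaging over the orthogonal group gives $\int\varphi(\nabla w)\,dx=\lambda\int|\nabla w|\,dx$ for all smooth $w$ supported in the ball. Then both $\pm(\varphi-\lambda|\cdot|)$ are convex by the preceding argument. So $\varphi-\lambda|\cdot|$ is linear. □

## 6 Constant weights and discrete models

The two-pixel example shows that constant weights alone do not imply Theorem 4.3. They do if the minimizer is continuous.

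**Theorem 6.1.** *Suppose that Definition 2.1 holds for constant weights $\omega\in(0,\infty)$, and that $z\mapsto u_z$ is continuous from $(0,\infty)\times L_\infty$ to $L_1$. Then the conclusions of Theorems 4.3 and 5.1 i) hold for constant weights, and so does the necessity part of Theorem 5.2. The continuity is automatic if $\Phi_I$ is convex.*

**Proof:** By continuity, $V_I$ and $V_G$ are $C^1$ on finite-dimensional affine subspaces, so the minimizers are unique. By Lemma 4.1 with $\kappa(t)=t$, the map $u_{(\omega,\cdot)}$ has a potential. For $e\in L_\infty$ let $U:=u_{(\omega+r,\,g+s+s'e)}$. In the sense of distributions in $(r,s,s')$,

$$\begin{aligned}
\partial_r\langle\log U,e\rangle&=-\partial_{s'}\partial_rV_I=-\partial_{s'}\langle U,1\rangle=-\partial_s\langle U,e\rangle,\\
\partial_r\langle1/U,e\rangle&=\partial_{s'}\partial_rV_G=\partial_{s'}\langle\log U,1\rangle=\partial_s\langle\log U,e\rangle.
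\end{aligned}$$

The last equalities use the potentials of $u_{(\omega,\cdot)}$ and $\log u_{(\omega,\cdot)}$. By continuity we may put $s'=0$, and we obtain (4) for a.e. pixel. As in Step 3 of its proof, Proposition 3.2 ii) follows for constant weights. The remaining arguments for the stated conclusions need no other weights.

If $\Phi_I$ is convex, then $g/u_z-\omega\in\partial\Phi_I(u_z)$. For $u=u_z$ and $u'=u_{z'}$, monotonicity gives

$$\int_\Omega\frac{g'(u-u')^2}{uu'}\,d\mu\le\int_\Omega\Big(\frac{g-g'}u-(\omega-\omega')\Big)(u-u')\,d\mu .$$

This implies Lipschitz continuity in $L_2$ on boxes. □

The discrete models of [25] use $\Phi_I(u)=\sum_i|(Du)_i|$ on $n$ pixels. Here $(Du)_i$ is the vector of differences between pixel $i$ and its local or nonlocal neighbors, and $|\cdot|$ is the Euclidean norm. Proposition 3.2 of [25] proves the equivalence with the Shi–Osher model when every pixel has at most one such neighbor. Beyond this case, no choice of Gamma regularizer restores it.

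**Corollary 6.2.** *If some pixel has two different neighbors, there is no regularizer $\Phi_G$ such that (1) and (2) have a common minimizer for all images and all constant weights.*

**Proof:** Otherwise Theorem 6.1 applies. By Theorem 4.3 iii), on the cone $u_1>\dots>u_n>0$ the smooth function $\Phi_I$ is a sum of functions of one variable. Its Hessian is therefore diagonal. It also annihilates $(1,\dots,1)$, so it is zero. Then each convex summand $|(Du)_i|$ is affine on the cone. This is false if $(Du)_i$ contains two linearly independent differences. □

Finally, the equivalence does not extend to deblurring.

**Corollary 6.3.** *Let $K$ be a convolution on $\mathbb T^d$ with a nonnegative $L_1$ kernel of integral 1, and let $R$ satisfy (10). Suppose that for every $z\in X^2$ some $u_z\in X$ minimizes, with finite value, both*

$$\Psi_{1/t}(Ku;z)+\Phi_I(u)\quad\text{and}\quad\Psi_{1/t^2}(Ku;z)+R(\log u).$$

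*If $z\mapsto Ku_z$ maps the square of every box into a box, then every $Ku_z$ is constant.*

**Proof:** Replace each regularizer by its infimum over $\{u:Ku=y\}$. This gives an equivalent pair in the variable $y$, and (10) is preserved. By Theorem 5.1 i), $y=Ku_z$ is the unique minimizer of $\Psi_{1/t}(\cdot\,;z)+J$.

Suppose that $y$ is not constant. By (12) we find $t$ such that $y':=1+1_{\{y>t\}}$ is not constant and $g/y-\omega\in\partial J(y')$. Then $y'$ is the minimizer for the data $z'=(\omega,gy'/y)$. Hence $y'=Ku_{z'}$ is continuous, which is impossible on the connected torus. □

## 7 Conclusion

If an I-divergence model and a Gamma model agree for all images and weights, with minimizers bounded as in Definition 2.1, then their common minimizer is governed by submodular level set problems. Among the l.s.c. regularizers satisfying (10), only generalized total variations have this property. Among the local, translation invariant ones on the torus that are finite on smooth images, only anisotropic total variations do. Thus the theorem of Steidl and Teuber characterizes TV within this class.

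We do not know whether the boundedness condition can be dropped in the continuous setting, or whether constant weights suffice in Theorem 5.2 without continuity. Matrix-valued data, as in polarimetric radar, also remain open.
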